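# Total interaction indices: The cost of nonnegative unbiased estimation with fixed and sequential designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total interaction indices (TIIs) of a function of $d$ variables show which pairs of variables interact. The Liu and Owen estimator is nonnegative and unbiased, and therefore exactly zero for a pair that does not interact, but its cost for the full set of TIIs is quadratic in $d$. The pick-and-freeze method has a linear cost but can return negative values. We determine how far the two advantages can be combined. We consider $d\ge3$ independent uniform inputs, functions in the unit ball of $L^p$ with $4\le p\le\infty$, and a root mean squared error $\varepsilon\le 1/18$ for each index. With a possibly random design fixed in advance, the optimal number of evaluations for nonnegative unbiased estimation is of order $d\varepsilon^{-2}+d^2\varepsilon^{-p/(p-2)}$. In particular, for $p=4$ the Liu and Owen method is optimal up to a constant among fixed designs. In contrast, we construct a sequential nonnegative unbiased method that uses $O(d\varepsilon^{-2}+d^2\log^4(1/\varepsilon))$ evaluations on average, and we prove that this is optimal up to the logarithmic factor. Both lower bounds hold for every estimator that vanishes on non-interacting pairs, biased or not.

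*Keywords:* Sensitivity analysis, Superset importance, Interaction screening, Nonnegative unbiased estimation, Sequential design, Minimax cost

## 1. Introduction

Variance-based sensitivity analysis attributes the variance of a model output to groups of input variables [1]. The total interaction index (TII) of a pair of variables collects all the contributions that involve both of them. It is a case of superset importance [2, 3], and Fruth, Roustant and Kuhnt [4] developed it as a tool for interaction screening.

Their study leaves a trade-off. The estimator of Liu and Owen [3] is nonnegative and unbiased, so it returns an exact zero whenever a pair does not interact. It needs $\binom d2+d+1$ evaluations per replicate for all pairs. The pick-and-freeze method, with the recycling of Saltelli [5], needs only $d+1$, but gives neither nonnegative values nor exact zeros. Remark 2 of [4] suggests that no similar recycling is available for the Liu and Owen estimator. This raises the question whether the quadratic cost belongs to that formula or to every estimator with the same properties.

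A short example shows what is at stake. Cut the range of $x_d$ into $m$ equal intervals. Let $f$ equal $m^{1/4}\prod_{k<d}\operatorname{sign}(x_k-\frac12)$ when $x_d$ lies in one unknown interval, and zero otherwise. Then $\mathrm Ef^4=1$, and every TII among the first $d-1$ variables equals $m^{-1/2}$. An estimator with exact zeros cannot report an interaction before it has seen all four sign combinations of the pair inside that interval. A fixed design must prepare for this in every interval, at a cost of order $md^2$. A sequential design can locate the interval first. For a general function, however, different pairs interact in different places, and those places need not stand out by the size of $f$.

The aim of this paper is to find the optimal cost. The results are collected in Table 1.

| Class of methods | Order of the optimal cost |
|---|---|
| No constraint | $d\varepsilon^{-2}$ |
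| Unbiased sums of squares, fixed design | $d^2\varepsilon^{-2}$ |
| Nonnegative unbiased, fixed design | $d\varepsilon^{-2}+d^2\varepsilon^{-p/(p-2)}$ |
| Nonnegative unbiased, sequential design | between $d\varepsilon^{-2}+d^2$ and $d\varepsilon^{-2}+d^2\log^4(1/\varepsilon)$ |

Table 1: Expected number of evaluations needed to estimate every TII with root mean squared error $\varepsilon$, in the worst case over $\|f\|_p\le1$. Here $d\ge3$, $\varepsilon\le1/18$ and $4\le p\le\infty$.

Under a bound on the fourth moment alone, the remark of [4] thus becomes a theorem about all fixed designs. For bounded functions a fixed design reaches the linear cost once $\varepsilon\le1/d$. A sequential design reaches it for every $p\ge4$, once $d\le\varepsilon^{-2}/\log^4(1/\varepsilon)$.

Besides [4], the closest earlier work is that of Owen [6]. He studies quadratic estimators and their costs, and shows that closed indices of proper subsets have no unbiased sum-of-squares estimator. Our two estimators are not quadratic. Jacob and Thiery [7] prove that real-valued unbiased samples alone cannot be converted into a nonnegative unbiased estimator. We avoid this obstruction by using some nonnegative samples as well. Evaluation counts have also been studied for complete tables of pairwise differences [8], for exact Shapley interactions [9], and for testing the largest influence of a Boolean function [10]. To our knowledge, the minimax cost of nonnegative unbiased estimation of the TIIs has not been determined before.

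Section 2 sets up the problem. The two estimation methods are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 combines them. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For $p=\infty$ we read $1/p=1/(p-2)=0$ and $p/(p-2)=1$.

## 2. Theoretical aspects

### 2.1. The TII and two formulas for it

Let $X$ and $Z$ be independent and uniform on $[0,1]^d$, and let $f$ be a square integrable Borel function. If $D_u$ is the variance of the FANOVA term of $f$ indexed by $u\subseteq\{1,\dots,d\}$, the TII of the pair $i<j$ is
$$\mathfrak D_{ij}(f)=\sum_{u\supseteq\{i,j\}}D_u .$$
Let $X^u$ be $X$ with its coordinates in $u$ replaced by those of $Z$. We call $X,X^i,X^j,X^{ij}$ the *corners* for the pair $(i,j)$, and put
$$L(f)=\tfrac14\big[f(X)-f(X^i)-f(X^j)+f(X^{ij})\big]^2,$$
$$Q(f)=\big[f(X)-f(X^i)\big]\big[f(X)-f(X^j)\big].$$
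Then
$$\mathrm EL(f)=\mathrm EQ(f)=\mathfrak D_{ij}(f).\tag{1}$$
The formula with $L$ is that of Liu and Owen [3]. The one with $Q$ is the product form of the pick-and-freeze formula; see [6] and [4, Eq. (15) and Proposition 8].

A *Liu–Owen replicate* draws $(X,Z)$ and evaluates $f(X^u)$ for all $|u|\le2$. It gives $L$ for every pair at cost $\binom d2+d+1$. A *pick-and-freeze replicate* does so for $|u|\le1$, and gives $Q$ for every pair at cost $d+1$.

When the pair is fixed we write $\theta=\mathfrak D_{ij}(f)$, and $R$ denotes the maximum of $|f|$ over the four corners. For a level $\lambda\ge1$, let $g=\max(-\lambda,\min(f,\lambda))$. Then
$$L(f),\,|Q(f)|\le4R^2,\qquad L(g),\,|Q(g)|\le4\min(R,\lambda)^2,\tag{2}$$
and $f=g$ at all corners when $R\le\lambda$.

Let $\mathcal F_p=\{f:\|f\|_p\le1\}$, where $4\le p\le\infty$. For $f\in\mathcal F_p$ we have $\theta\le1$ and $\mathrm ER^4\le4$, and also $\mathrm ER^p\le4$ if $p$ is finite.

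### 2.2. Methods, accuracy and cost

**Definition 1.** A *method* draws a random seed and chooses evaluation points one at a time, as measurable functions of the seed and of the values already observed. It stops almost surely, after $N$ evaluations, and returns estimates $T_{ij}$ for all $i<j$. Its design is *fixed* if the points and their number depend on the seed only. It has *accuracy* $\varepsilon$ on $\mathcal F_p$ if
$$\mathrm E\big(T_{ij}-\mathfrak D_{ij}(f)\big)^2\le\varepsilon^2\quad\text{for all } i<j \text{ and all } f\in\mathcal F_p .$$
Its *cost* is $\sup_{f\in\mathcal F_p}\mathrm EN$. The method may depend on $d$, $p$ and $\varepsilon$.

**Definition 2.** A method is

- *nonnegative unbiased* if $T_{ij}\ge0$ and $\mathrm ET_{ij}=\mathfrak D_{ij}(f)$ for all pairs and all $f\in L^2$;
- a *sum-of-squares* method if, in addition, its design is fixed and each $T_{ij}$ is a positive semidefinite quadratic form in the observed values, with coefficients depending on the seed only;
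- *zero-preserving* on $\mathcal F_p$ if $T_{ij}=0$ almost surely whenever $f\in\mathcal F_p$ and $\mathfrak D_{ij}(f)=0$.

As observed in [4], a nonnegative unbiased method is zero-preserving.

## 3. Estimation methods

### 3.1. A switching rule

Both methods keep a running sum for each pair. While this sum is small, only nonnegative samples are added to it. When it is large enough to absorb a negative value, a more accurate signed sample is added instead. The next proposition shows that the nonnegative samples are used rarely. Its proof uses the reciprocal potential familiar from the inequality of Dubins and Savage [11].

**Proposition 1.** *Let $B>0$ and $\theta\ge0$. Let $W_1,\dots,W_n$ be integrable and adapted to a filtration $(\mathcal G_t)$, with $\mathrm E(W_t\mid\mathcal G_{t-1})=\theta$. Put $S_t=W_1+\dots+W_t$ and $S_0=0$. Call round $t$ low if $S_{t-1}<B$. Assume that $W_t\ge0$ in low rounds and $W_t\ge-B$ in the others. Then $T=S_n/n$ is nonnegative and has mean $\theta$.*

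*Assume further that $\operatorname{var}(W_t\mid\mathcal G_{t-1})\le\sigma^2$ in the rounds that are not low, and that for some $\kappa\ge1$ and all $t$,*
$$\mathrm E(W_t^2\mid\mathcal G_{t-1})\le\kappa B(\theta+B/n).\tag{3}$$
*Then, with $K$ the number of low rounds,*
$$(\theta+B/n)\,\mathrm EK\le25\kappa B,\qquad \operatorname{var}T\le\frac{\sigma^2}{n}+\frac{25\kappa^2B^2}{n^2}.\tag{4}$$

*Proof.* By induction $S_t\ge0$, and clearly $\mathrm ES_n=n\theta$.

If $\theta\le B/n$, the first bound in (4) follows from $K\le n$. Otherwise the right side of (3) is at most $2\kappa B\theta$. Put $a=4\kappa B$ and $y=a+S_{t-1}$. Since $y+W_t\ge a$,
$$\frac1{a+S_{t-1}}-\frac1{a+S_t}=\frac{W_t}{y^2}-\frac{W_t^2}{y^2(y+W_t)}\ge\frac{W_t-W_t^2/a}{y^2}.$$
The conditional mean of the right side is at least $\theta/(2y^2)$. This is always nonnegative. In a low round $y\le5a/4$, so it is at least $8\theta/(25a^2)$. The left sides sum to at most $1/a$. Hence $\theta\,\mathrm EK\le25\kappa B/2$, which gives the first bound.

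The variables $W_t-\theta$ are martingale differences, so
$$\operatorname{var}S_n\le n\sigma^2+\kappa B(\theta+B/n)\,\mathrm EK .$$
This gives the second bound. □

### 3.2. Estimation with a fixed design

**Proposition 2.** *For $0<\varepsilon\le1/18$ and $4\le p\le\infty$, there is a nonnegative unbiased method with a fixed design that has accuracy $\varepsilon$ on $\mathcal F_p$ and always uses at most $C(d\varepsilon^{-2}+d^2\varepsilon^{-p/(p-2)})$ evaluations.*

*Proof.* Set
$$\lambda=\varepsilon^{-1/(p-2)},\qquad n=\lceil\lambda^2/\varepsilon\rceil,\qquad b=\lceil1/(\lambda^2\varepsilon)\rceil,\qquad B=8\lambda^2 .$$
Each of $n$ rounds consists of one Liu–Owen replicate and $b$ pick-and-freeze replicates, all independent. Since $1\le\lambda^2\le1/\varepsilon$, we have $n\le2\varepsilon^{-p/(p-2)}$ and $nb\le4\varepsilon^{-2}$. This gives the stated number of evaluations.

For each pair, a round provides
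$$U=L(f),\qquad V=L(f)-L(g)+\frac1b\sum_{l=1}^bQ_l(g).$$
By (1) both have mean $\theta$, and by (2) $V\ge-B$. Take $W_t=U$ if round $t$ is low for this pair, and $W_t=V$ otherwise. This choice does not affect the evaluation points. By Proposition 1, the estimate $T$ is nonnegative and unbiased for every $f\in L^2$.

Now let $f\in\mathcal F_p$ and $\tau=\mathrm E(R^4\mathbf 1_{R>\lambda})$. For finite $p$ we have $\tau\le4\lambda^{4-p}=4\lambda^2\varepsilon$, and for $p=\infty$ we have $\tau=0$. By (2),
$$\mathrm EU^2\le4\lambda^2\theta+16\tau,\qquad \operatorname{var}V\le16\tau+64/b\le128\lambda^2\varepsilon .$$
Moreover $\theta^2\le\lambda^2\theta$ and $4\varepsilon\le B/n\le8\varepsilon$. Thus (3) holds with $\kappa=4$, and (4) gives $\operatorname{var}T\le C\varepsilon^2$.

Finally, run the method with $\varepsilon$ divided by a suitable absolute constant. Since $p/(p-2)\le2$, the cost bound changes by an absolute factor. □

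### 3.3. Sampling the edges of a cube

The sequential method needs nonnegative samples for many pairs at once, at a cost governed by the sum of their indices and not by their number. This subsection provides the tool.

Let $H\ge1$ be an integer, $r=2^H$, and $F:\{0,1\}^r\to\mathbb R$. Write $\oplus$ for addition modulo 2 and $e_j$ for the $j$-th unit vector. The *jump* of the edge $\{y,y\oplus e_j\}$ is $a_j(y)=|F(y)-F(y\oplus e_j)|$. With $x$ uniform on the cube, put
$$I(F)=\sum_{j=1}^r\mathrm E\,a_j(x)^2 .$$

We measure how far each endpoint of an edge can be perturbed before $F$ changes by an amount comparable to the jump. This is related to the persistence of vertices in monotonicity testing [12, 13]. The edge is then located by group tests at that scale, and weighted by its inverse selection probability as in [14].

**Proposition 3.** *There is a procedure that draws a uniform $x\in\{0,1\}^r$, evaluates $F$ at most $C(H^2+H^4I(F))$ times on average, and returns weights $\omega_1,\dots,\omega_r\ge0$ with the following properties. If $\omega_j>0$, then $F(x)$ and $F(x\oplus e_j)$ have been evaluated. For every edge $e$ in direction $j$ with jump $a>0$,*
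$$\mathrm E(\omega_j\mid x\in e)=1,\qquad \mathrm E(\omega_j^2\mid x\in e)\le24\max(1,a^{-2}).\tag{5}$$

*Proof.* **Levels and owners.** For $1\le h\le H$, let $q_h=2^{h-1-H}$, and let $\mu_h$ be the law of a vector of $r$ independent Bernoulli$(q_h)$ variables. Draw $14H$ vectors from each $\mu_h$, independently of each other and of $x$. We call them the *probes* of level $h$. For a vertex $y$ define
$$\rho_h(y)=\max\big\{|F(y\oplus v)-F(y)|: v\text{ a probe of level at most }h\big\},$$
and set $\rho_0=0$ and $\rho_{H+1}=\infty$.

Consider an edge $\{y,y'\}$ in direction $j$ with jump $a>0$. Its *level* is the largest $h\in\{0,\dots,H\}$ such that
$$\rho_h(y)+\rho_h(y')<a.\tag{6}$$
Its *owner* is the endpoint with the larger $\rho_{h+1}$. In case of a tie, it is the endpoint whose $j$-th coordinate is 0. Since $h$ is maximal, the owner satisfies $\rho_{h+1}\ge a/2$. The level and the owner depend on the probes but not on $x$.

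**The procedure.** Compute $F(x)$ and all $\rho_h(x)$. Independently for $h=0,\dots,H$, *open* level $h$ with probability $\pi_h=\min(1,\rho_{h+1}(x)^2)$. For each open level, do the following.

1. Form a list of directions. If $h=0$, list all $r$ of them. If $h\ge1$, draw $56H/q_h$ new vectors $v$ from $\mu_h$, and mark those with $|F(x\oplus v)-F(x)|>\rho_h(x)$. The *score* of direction $l$ is the number of marked vectors with $v_l=1$. List the $1/q_h$ directions with the highest scores, breaking ties by index.
2. *Inspect* each direction $j$ with probability $s_{h,j}$, which is 1 if $j$ is listed and $1/r$ otherwise. To inspect $j$ is to compute $F$ and $\rho_1,\dots,\rho_H$ at $x\oplus e_j$.
3. If the inspected edge $\{x,x\oplus e_j\}$ has a positive jump, level $h$ and owner $x$, set $\omega_j=2/(\pi_hs_{h,j})$.

An edge has only one level, so each weight is set at most once. Weights that are never set are zero.

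**Cost.** The initial step and each inspection take at most $1+14H^2$ evaluations. An open level $h$ therefore costs at most $CH^22^{H-h}$ on average. For $v\sim\mu_h$, the Walsh expansion of $F$ gives
$$\mathrm E\big(F(x\oplus v)-F(x)\big)^2=2\sum_u\widehat F(u)^2\big(1-(1-2q_h)^{|u|}\big)\le4q_h\sum_u|u|\widehat F(u)^2=q_hI(F).$$
Bounding the maximum in $\rho_{h+1}^2$ by a sum, we obtain for $h<H$
$$\mathrm E\pi_h\le14H\,(q_1+\dots+q_{h+1})\,I(F)\le28H\,2^{h-H}I(F).$$
Each of the levels $0,\dots,H-1$ thus contributes at most $CH^3I(F)$ to the expected cost. Level $H$ contributes at most $CH^2$.

**Mean.** Fix an edge $e$ in direction $j$ with jump $a>0$. Condition on $x\in e$ and on the probes, and let $h$ be the level of $e$. The vertex $x$ is the owner with probability $1/2$. In that case level $h$ is opened with probability $\pi_h\ge\min(1,a^2/4)>0$. Given the list, $j$ is then inspected with probability $s_{h,j}>0$. Hence $\omega_j$ has conditional mean 1.

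**Second moment.** The same conditioning gives
$$\mathrm E(\omega_j^2\mid x\in e)\le8\max(1,a^{-2})\,(1+r\delta).$$
Here $\delta$ is the probability, averaged over the probes, that step 1 fails to list $j$ when it is run from the owner of $e$ at the level of $e$. It remains to prove that $\delta\le2/r$.

Call the probes *good* if, for both endpoints $y$ of $e$ and all $1\le h\le H$,
$$\mu_h\{v:|F(y\oplus v)-F(y)|>\rho_h(y)\}\le0.1.\tag{7}$$
If (7) fails for a given $y$ and $h$, all $14H$ probes of level $h$ give values strictly below the smallest $0.9$-quantile of $|F(y\oplus v)-F(y)|$. This has probability at most $0.9^{14H}\le4^{-H}$. So the probes are good except with probability at most $2H4^{-H}\le1/r$.

Fix good probes. Let $x$ be the owner of $e$, $x'$ the other endpoint, and $h$ the level. If $h=0$, then $j$ is listed. Otherwise put $q=q_h$, let $G$ be the indicator that $v\sim\mu_h$ is marked, and put $c_l=\mathrm E(G\mid v_l=1)$. By (7), $\mathrm EG\le0.1$.

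Given $v_j=1$, the vector $v'=v\oplus e_j$ has the law $\mu_h$ conditioned on $v'_j=0$, an event of probability at least $1/2$. Also $x\oplus v=x'\oplus v'$. By (7) at $x'$ and by (6), with conditional probability at least $0.8$,
$$|F(x\oplus v)-F(x)|\ge a-\rho_h(x')>\rho_h(x).$$
Thus $c_j\ge0.8$. Bessel's inequality for the orthonormal variables $(v_l-q)/\sqrt{q(1-q)}$ gives
$$\frac q{1-q}\sum_l(c_l-\mathrm EG)^2\le\operatorname{var}G\le0.09 .$$
Hence at most $1/q$ directions have $c_l\ge0.4$.

The score of $l$ is binomial with mean $56Hc_l$. Let $z=0.6\cdot56H$. By Chernoff's bounds, the score of $j$ is at most $z$ with probability at most $e^{-56H/40}\le r^{-2}$. A direction with $c_l<0.4$ has a score of at least $z$ with probability at most $e^{-56H/30}\le r^{-2}$. These events have total probability at most $1/r$. Outside them, every direction that scores at least as much as $j$ has $c_l\ge0.4$, so $j$ is listed. This proves $\delta\le2/r$. □

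### 3.4. Estimation with a sequential design

The method has parameters $\lambda\ge1$ and positive integers $n,b,H$. Put $B=20\lambda^2$ and $r=2^H$. The cases $R>\lambda$ and $R\le\lambda$ are sampled separately.

**Large values.** A *completed replicate* is a pick-and-freeze replicate that is extended to a Liu–Owen replicate only if $|f(X)|>\lambda$. For $f\in\mathcal F_4$, Markov's inequality bounds its expected cost by $d+1+d^2\lambda^{-4}$.

For a given pair, let $M$ be the number of corners at which $|f|>\lambda$. Put $w=4/M$ if $|f(X)|>\lambda$, and $w=0$ otherwise. The exchanges $X_i\leftrightarrow Z_i$ and $X_j\leftrightarrow Z_j$ generate four transformations. They preserve the law of $(X,Z)$ and leave $L(f)$, $L(g)$ and $R$ unchanged. The average of $w$ over these transformations is $\mathbf 1_{R>\lambda}$. Therefore
$$\mathrm E\big(wL(f)\big)=\mathrm E\big(L(f)\mathbf 1_{R>\lambda}\big),\qquad \mathrm E\big(wL(g)\big)=\mathrm E\big(L(g)\mathbf 1_{R>\lambda}\big).\tag{8}$$
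A completed replicate provides $wL(f)$ and
$$P=Q(g)+w\,[L(f)-L(g)].$$
Since $L(f)=L(g)$ when $R\le\lambda$, equations (1), (2) and (8) give
$$\mathrm EP=\theta,\qquad P\ge-B,\qquad|P|\le20R^2,\qquad 0\le wL(f)\le16R^2.\tag{9}$$

**Moderate values.** Fix $i$ and a set $J$ of at most $r$ indices greater than $i$. Identify $J$ with a subset of the coordinates of $\{0,1\}^r$, and let $u(y)=\{j\in J:y_j=1\}$. Draw a new pair $(X,Z)$, and apply Proposition 3 to
$$F(y)=\frac{f(X^{u(y)})-f(X^{u(y)\cup\{i\}})}{4\lambda}.$$
One value of $F$ costs two values of $f$.

Let $x$ be the vertex drawn by the procedure. Exchanging $X_k$ and $Z_k$ for $k\in u(x)$ gives a pair with the same law as $(X,Z)$. For $j\in J$, let $L(f)$ and $R$ refer to the $(i,j)$-corners of this exchanged pair. Then
$$L(f)=4\lambda^2a_j(x)^2 .$$
Given $(X,Z)$, both $L(f)$ and $R$ depend on $x$ only through the edge $\{x,x\oplus e_j\}$, and both are known when $\omega_j>0$. Define
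$$Y=\omega_jL(f)\mathbf 1_{R\le\lambda}\ge0.$$
On $\{R\le\lambda\}$ we have $a_j(x)\le1$. So (5) yields
$$\mathrm EY=\mathrm E\big(L(f)\mathbf 1_{R\le\lambda}\big),\qquad\mathrm EY^2\le96\lambda^2\theta.\tag{10}$$
By (1), $\mathrm EI(F)=\sum_{j\in J}\mathfrak D_{ij}/(4\lambda^2)$. The expected cost of obtaining $Y$ for all $j\in J$ is therefore at most
$$C\Big(H^2+H^4\lambda^{-2}\sum_{j\in J}\mathfrak D_{ij}\Big).\tag{11}$$

**The method.** Start all running sums at zero. For $t=1,\dots,n$, with new random numbers, do:

1. Run $b$ completed replicates. A bar denotes an average over them.
2. For each $i$, take the indices $j>i$ for which the running sum of $(i,j)$ is below $B$. Split them into at most $\lceil d/r\rceil$ sets $J$ of size at most $r$, and compute $Y$ for these pairs.
3. Add $U=Y+\overline{wL(f)}$ to the sums of the pairs selected in step 2. Add $V=\overline P$ to the other sums.

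Finally, $T_{ij}$ is the sum of the pair $(i,j)$ divided by $n$.

**Proposition 4.** *This method is nonnegative unbiased for every choice of its parameters. Suppose that $f\in\mathcal F_4$ and that*
$$1/b\le\lambda^2(\mathfrak D_{ij}+\lambda^2/n)\quad\text{whenever }\mathfrak D_{ij}>0.\tag{12}$$
*Then, for every pair, $\operatorname{var}P\le1600$ and*
$$\operatorname{var}T_{ij}\le\frac{\operatorname{var}P}{nb}+\frac{C\lambda^4}{n^2}.\tag{13}$$
*Moreover,*
$$\mathrm EN\le nb\,(d+1+d^2\lambda^{-4})+CnH^2(d+d^22^{-H})+CH^4d^2.\tag{14}$$

*Proof.* The sets $J$ are determined by the earlier rounds. Conditionally on those rounds, (8)–(10) show that $U\ge0$, that $V\ge-B$, and that both have mean $\theta$. Proposition 1 gives the first claim.

Let $f\in\mathcal F_4$. By (9) and $\mathrm ER^4\le4$, we have $\mathrm EP^2\le1600$ and $\mathrm E(wL(f))^2\le1024$. Together with (10) and $\theta\le1\le\lambda^2$, this bounds the conditional second moments of both $U$ and $V$ by
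$$194\lambda^2\theta+2048/b.$$
If $\theta>0$, condition (12) now gives (3) with $\kappa=113$. Then (4) yields (13), and shows that the number $K_{ij}$ of low rounds satisfies
$$\mathfrak D_{ij}\,\mathrm EK_{ij}\le C\lambda^2 .\tag{15}$$
If $\theta=0$, then $T_{ij}=0$ almost surely, and (13) and (15) are trivial.

Step 1 accounts for the first term of (14). Step 2 uses at most $d+d^2/r$ sets $J$ per round. By (11), its total expected cost is at most
$$CnH^2(d+d^2/r)+CH^4\lambda^{-2}\sum_{i<j}\mathfrak D_{ij}\,\mathrm EK_{ij}.$$
Now (15) gives (14). □

Inequality (15) is the reason why no sparsity assumption is needed. A pair with a large index makes step 2 expensive, but it takes part in step 2 for correspondingly few rounds.

**Proposition 5.** *For $0<\varepsilon\le1/18$, there is a nonnegative unbiased method with accuracy $\varepsilon$ on $\mathcal F_4$ and cost at most $C(d\varepsilon^{-2}+d^2\log^4(1/\varepsilon))$.*

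*Proof.* Take
$$H=\lceil2\log_2(1/\varepsilon)\rceil,\qquad b=H^2,\qquad n=\max\big(b,\lceil1/(b\varepsilon^2)\rceil\big),\qquad\lambda^4=n/b .$$
Then $\lambda\ge1$, condition (12) holds, and $\varepsilon^{-2}\le nb\le\varepsilon^{-2}+b^2$. By (13), $\operatorname{var}T_{ij}\le C/(nb)\le C\varepsilon^2$. Since $nb\lambda^{-4}=b^2$ and $2^{-H}\le\varepsilon^2$, inequality (14) gives
$$\mathrm EN\le Cnb\,(d+d^2\varepsilon^2)+Cb^2d^2\le C(d\varepsilon^{-2}+H^4d^2).$$
It remains to divide $\varepsilon$ by an absolute constant. □

## 4. Lower bounds on the number of evaluations

In this section $d\ge3$, $0<\varepsilon\le1/18$ and $4\le p\le\infty$.

### 4.1. Test functions

Partition the range of $x_d$ into $m$ equal intervals. They cut $[0,1]^d$ into $m$ *layers*. For $k<d$, let $\sigma_k=-1$ if $x_k<1/2$ and $\sigma_k=1$ otherwise. A layer and a sign vector $(\sigma_1,\dots,\sigma_{d-1})$ determine a *cell*. A *step function* is a function that is constant on each cell.

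For $i<j<d$, an *$(i,j)$-face* is a set of four cells that differ only in $\sigma_i$ and $\sigma_j$. The *contrast* of a step function $\phi$ on this face is the sum of $\sigma_i\sigma_j\phi$ over its four cells. Let $\mathcal Z_{ij}$ be the space of step functions whose contrasts vanish on all $(i,j)$-faces. For $\phi\in\mathcal Z_{ij}$ we have $L(\phi)=0$ identically, so $\mathfrak D_{ij}(\phi)=0$.

Let $\chi_s$ equal $\sigma_1\cdots\sigma_{d-1}$ on layer $s$ and zero elsewhere. By (1), for a set $A$ of layers and $i<j<d$,
$$\mathfrak D_{ij}\Big(\sum_{s\in A}\chi_s\Big)=|A|/m.\tag{16}$$

A cell is *visited* if it contains an evaluation point. Layer $s$ *covers* $(i,j)$ if it contains an $(i,j)$-face whose four cells are all visited. Let $N_{ij}$ be the number of layers that cover $(i,j)$. The first part of the next proposition is a count of the same kind as in [8].

**Proposition 6.** *For any $N$ evaluation points, the following hold.*

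*(a) $\sum_{i<j<d}N_{ij}\le N$.*

*(b) If layer $s$ does not cover $(i,j)$, there is a function $\phi\in\mathcal Z_{ij}$ that vanishes outside layer $s$, takes values in $\{0,\pm1,\pm3\}$, and agrees with $\chi_s$ on every visited cell.*

*Proof.* (a) In a given layer, choose one fully visited face for each covered pair. Its contrast is a linear form in the values on the visited cells of the layer. The form chosen for $(i,j)$ equals 4 on $\sigma_i\sigma_j$, and 0 on every other product of two distinct signs. These forms are thus linearly independent, so their number is at most the number of visited cells in the layer. Now sum over the layers.

(b) The $(i,j)$-faces partition the cells of layer $s$. On each face $\sigma_i\sigma_j\chi_s$ is constant. Multiplying the value of $\chi_s$ on one unvisited cell of each face by $-3$ makes all contrasts zero. □

### 4.2. Zero-preserving methods

**Proposition 7.** *A method that is zero-preserving and has accuracy $\varepsilon$ on $\mathcal F_p$ has cost at least $\frac34\binom{d-1}2$. If its design is fixed, its cost is at least*
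$$\frac34\binom{d-1}2\Big\lfloor(18\varepsilon)^{-p/(p-2)}\Big\rfloor .$$

*Proof.* Take an integer $m$ with $1\le m\le(18\varepsilon)^{-p/(p-2)}$, and put $\alpha=m^{1/p}/3$. Fix a layer $s$ and a pair $i<j<d$. The function $f=\alpha\chi_s$ belongs to $\mathcal F_p$. By (16), its index is $m^{2/p-1}/9\ge2\varepsilon$. The accuracy requirement therefore gives $\mathrm P(T_{ij}=0)\le1/4$ when the method is run on $f$.

There are finitely many $\phi\in\mathcal Z_{ij}$ that vanish outside layer $s$ and take values in $\{0,\pm1,\pm3\}$. For each of them $\alpha\phi\in\mathcal F_p$. Hence, for almost every seed, the method returns $T_{ij}=0$ on all these functions $\alpha\phi$.

Take such a seed, and suppose that layer $s$ does not cover $(i,j)$ at the end of the run on $f$. By Proposition 6(b), one of the functions $\alpha\phi$ gives the same answer as $f$ at every evaluation of this run. The two runs are then identical, so $T_{ij}=0$ on $f$. It follows that, in the run on $\alpha\chi_s$,
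$$\mathrm P\big(\text{layer }s\text{ covers }(i,j)\big)\ge3/4.\tag{17}$$

With $m=1$, summing (17) over the pairs and using Proposition 6(a) gives the first bound. For a fixed design, the probability in (17) does not depend on the function. We may then take $m$ maximal and sum over the layers as well. □

### 4.3. Sum-of-squares methods and unconstrained methods

Both remaining bounds use $m=\lfloor1/(8\varepsilon^2)\rfloor$ layers and functions bounded by 1.

**Proposition 8.** *A sum-of-squares method with accuracy $\varepsilon$ on $\mathcal F_p$ has cost at least $\frac m2\binom{d-1}2$.*

*Proof.* Fix $i<j<d$. Given the seed, $T_{ij}$ is a positive semidefinite quadratic form on the step functions. For almost every seed it vanishes on a fixed basis of $\mathcal Z_{ij}$. Then $\mathcal Z_{ij}$ lies in its kernel. By Proposition 6(b), so does $\chi_s$ for every layer $s$ that does not cover $(i,j)$.

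Let $f=\sum_s\xi_s\chi_s$, where the $\xi_s\in\{0,1\}$ are independent fair bits, independent of the seed. Its index is $m^{-1}\sum_s\xi_s$. Given the seed, $T_{ij}$ does not depend on the bits of the $m-N_{ij}$ layers that do not cover $(i,j)$. Therefore
$$\varepsilon^2\ge\mathrm E(T_{ij}-\mathfrak D_{ij})^2\ge\frac{m-\mathrm EN_{ij}}{4m^2}.$$
Thus $\mathrm EN_{ij}\ge m/2$, and Proposition 6(a) completes the proof. □

For the last bound, the active variables are chosen at random in each layer. Bao, De and Kannan [10] also use random sets of active variables on different regions, to bound the cost of testing the maximum influence.

**Proposition 9.** *Every method with accuracy $\varepsilon$ on $\mathcal F_p$ has cost at least $m(d-2)/2$.*

*Proof.* Let $\xi_{s,k}$, for $1\le s\le m$ and $2\le k\le d-1$, be independent fair bits. On layer $s$ put
$$f=\sigma_1\prod_{k=2}^{d-1}\sigma_k^{\xi_{s,k}} .$$
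By (1), $\mathfrak D_{1k}=m^{-1}\sum_s\xi_{s,k}$.

An evaluation reveals one linear equation modulo 2 in the bits of one layer. Given the seed and all the observations, the bit vectors of the layers are therefore independent, and each is uniform on an affine subspace. The codimensions of these subspaces sum to at most $N$. On an affine subspace each bit is either constant or fair, and the number of constant bits is at most the codimension. Summing the conditional variances of the $\mathfrak D_{1k}$ gives
$$(d-2)\,\varepsilon^2\ge\sum_{k=2}^{d-1}\mathrm E(T_{1k}-\mathfrak D_{1k})^2\ge\frac{m(d-2)-\mathrm EN}{4m^2}.$$
Hence $\mathrm EN\ge m(d-2)/2$ on average over $f$, and so for some $f$. □

## 5. The optimal cost of the full set of TIIs

Consider the methods with accuracy $\varepsilon$ on $\mathcal F_p$. Let $\mathcal N_{\rm all}$ be the infimum of their costs. Let $\mathcal N_{\rm sos}$, $\mathcal N_{\rm fix}$ and $\mathcal N_{\rm seq}$ be the same infimum restricted, respectively, to sum-of-squares methods, to nonnegative unbiased methods with a fixed design, and to all nonnegative unbiased methods.

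**Theorem 1.** *For $d\ge3$, $0<\varepsilon\le1/18$ and $4\le p\le\infty$, with absolute constants,*
$$\mathcal N_{\rm all}\asymp\frac d{\varepsilon^2},\qquad\mathcal N_{\rm sos}\asymp\frac{d^2}{\varepsilon^2},\qquad\mathcal N_{\rm fix}\asymp\frac d{\varepsilon^2}+\frac{d^2}{\varepsilon^{p/(p-2)}},$$
$$c\Big(\frac d{\varepsilon^2}+d^2\Big)\le\mathcal N_{\rm seq}\le C\Big(\frac d{\varepsilon^2}+d^2\log^4\frac1\varepsilon\Big).$$
*The statements on $\mathcal N_{\rm fix}$ and $\mathcal N_{\rm seq}$ remain true if "nonnegative unbiased" is replaced by "zero-preserving on $\mathcal F_p$".*

*Proof.* By (2), $Q(f)$ and $L(f)$ have second moments at most 64 on $\mathcal F_p$. Averaging $\lceil64\varepsilon^{-2}\rceil$ replicates gives the upper bounds on $\mathcal N_{\rm all}$ and $\mathcal N_{\rm sos}$. The other two upper bounds are Propositions 2 and 5, since $\mathcal F_p\subseteq\mathcal F_4$.

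Proposition 9 gives the lower bound $cd\varepsilon^{-2}$ for every class. The remaining terms come from Propositions 7 and 8, because $\binom{d-1}2\ge d^2/9$ and $p/(p-2)\le2$. Proposition 7 assumes only that the method is zero-preserving. □

The constants in Theorem 1 have not been optimized. For a given function, however, the sequential method asymptotically loses nothing against the pick-and-freeze average of $Q(f)$, even in the leading constant. With $k$ replicates, that average has cost $k(d+1)$ and variance $\operatorname{var}Q(f)/k$.

**Proposition 10.** *Fix $d$ and $f\in\mathcal F_4$. Run the nonnegative unbiased method of Section 3.4 with $H=1$, $\lambda^2=b$ and $n=b^4$, and put $k=nb$. As $b\to\infty$, for every pair,*
$$\mathrm EN\le(1+o(1))\,k(d+1),\qquad\operatorname{var}T_{ij}\le\frac{\operatorname{var}Q(f)+o(1)}k .$$

*Proof.* Condition (12) holds for large $b$. We have $P=Q(f)$ as soon as $\lambda\ge R$, and $|P|\le20R^2$. Dominated convergence gives $\operatorname{var}P\to\operatorname{var}Q(f)$. Since $\lambda^4/n^2=b^{-6}=o(1/k)$, the variance bound follows from (13). In (14), all terms other than $k(d+1)$ are $O(b^4)=o(k)$. □

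**Remark 1.** These results do not conflict with the asymptotic efficiency proved in [4]. That result concerns one pair and a prescribed sampling scheme. Here the design is free and its cost is shared by all pairs.

## 6. Conclusion

We studied the cost of estimating all TIIs while keeping the nonnegativity, the unbiasedness and the exact zeros of the Liu and Owen estimator. Its cost of order $d^2\varepsilon^{-2}$ is optimal among sum-of-squares methods. Over the unit ball of $L^4$, it is also optimal among all fixed designs that preserve zeros.

The cost can be reduced by assuming higher moments, with exactly the exponent $p/(p-2)$ in the quadratic term, or by choosing the evaluations sequentially. In the sequential case, an expected cost of order $d\varepsilon^{-2}$ plus an overhead of order at most $d^2\log^4(1/\varepsilon)$ suffices, and a term of order $d^2$ cannot be avoided. We have not determined whether the logarithmic factor is necessary. It matters only when $d>\varepsilon^{-2}/\log^4(1/\varepsilon)$. The performance of the two methods at moderate budgets has not been examined numerically.
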